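# The rank likelihood of a copula under arbitrary independent right censoring

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a $d$-variate copula density $c$ with unknown continuous margins. Every coordinate may be right censored, independently of the lifetimes but otherwise arbitrarily. We show that randomized Kaplan–Meier pseudo-observations are within Kullback–Leibler divergence $(d/6)\sup\|\nabla^2\log c\|$ of a progressively censored sample with *known* margins, for every sample size and every censoring law. If $\log c$ has polynomially bounded derivatives on the logit scale, the bound is a power of $\log n$. For i.i.d. censoring vectors we deduce an oracle inequality for density estimation. For such censoring we also prove that the Kalbfleisch–Prentice rank likelihood gives semiparametrically efficient estimators and obeys the Bernstein–von Mises theorem, under smoothness and identifiability conditions met by the Gaussian and the bivariate Clayton and Gumbel families. No tail condition on the censoring law is needed.

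**Keywords:** Bernstein–von Mises theorem; Censoring; Copula function; Kaplan–Meier estimator; Rank likelihood; Semiparametric efficiency

## 1 Introduction

A copula describes the dependence within a random vector separately from its margins. The margins are rarely known, so inference is usually based on ranks. Each method then needs its own proof that the ranks can replace the unobservable sample from the copula. Censoring makes such proofs harder, because the ranks themselves are only partly known.

Let $T_1,\dots,T_n$ be i.i.d. vectors of $d\ge2$ lifetimes, with continuous margins $F_1,\dots,F_d$ and copula density $c$. Let $C=(C_{ij})$ be an array of possibly infinite censoring times, independent of the lifetimes. We observe
$$Y_{ij}=\min(T_{ij},C_{ij}),\qquad \delta_{ij}=1\{T_{ij}\le C_{ij}\}.$$

For complete data, the error caused by ranks in wavelet estimators of $c$ was bounded in [1, 9]. Ghanbari et al. [10] considered a linear wavelet estimator with one censored lifetime, using the weights of [11]. Their argument needs a bounded density and bounded inverse censoring probabilities. The first requirement already excludes the Clayton and Gumbel copulas of their simulations. Behind their Theorem 1 lies a question that does not involve wavelets: how much is lost by having only the censored ranks, and how can all that remains be used?

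The classical tool for censored ranks is the marginal, or rank, likelihood of Kalbfleisch and Prentice [15]. It was brought to dependence models in [6, 13]. It is an exact likelihood under progressive type II censoring. Under ordinary random censoring it is only a substitute, since the law of the ranks also depends on where the censoring times lie relative to the margins.

Without censoring, local asymptotic normality of the ranks is known for transformation models [3] and Gaussian copulas [14]. With censoring, asymptotic results are available for regression models with one unknown transformation [12]. Other methods for copulas include two-stage estimation [23], which is in general inefficient, sieve likelihood for complete data [5], and nonparametric maximum likelihood in particular censored models [16, 20]. We know of no theory of the rank likelihood for general copula families under multivariate censoring.

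This paper provides such a theory for smooth positive densities, which may be unbounded at the corners. Theorem 1 compares the censored ranks with an experiment in which the margins are known, uniformly over all laws of $C$. The other two results assume i.i.d. censoring vectors. Theorem 2 is an oracle inequality for an arbitrary finite dictionary of densities. Theorem 3 shows that in identifiable parametric families the rank likelihood is asymptotically a Gaussian likelihood with the efficient score and information.

Section 2 contains the definitions, Sect. 3 the results and Sect. 4 the examples. Section 5 concludes, and the proofs are in the Appendix.

## 2 Preliminary notations

We write $U_{ij}=F_j(T_{ij})$ and assume $n\ge3$. The letter $K$ denotes constants, also in exponents, whose value may vary.

### 2.1 Censored ranks

For each coordinate $j$, list the uncensored subjects $i_1,i_2,\dots$ in order of failure, together with their risk sets $B_k=\{i:Y_{ij}\ge Y_{i_kj}\}$. These $d$ lists are the *censored ranks* $\mathcal R$.

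Let $\mathcal S\subset(0,1)^{n\times d}$ be the set of arrays compatible with $\mathcal R$: in every column and for every $k$, entry $i_k$ is the smallest entry in $B_k$. The *rank likelihood* is
$$M_n(c)=\frac1{\operatorname{vol}\mathcal S}\int_{\mathcal S}\prod_{i=1}^n c(u_i)\,du .$$
It involves neither the margins nor the censoring law.

### 2.2 Pseudo-observations and progressive censoring

Let $W_{ij}$ be independent standard exponential variables, independent of everything else. Using the list of coordinate $j$, put
$$\tilde U_{ij}=1-\exp\Big(-\sum_{k:\,i\in B_k}\frac{W_{i_kj}}{|B_k|}\Big).$$
This randomized Kaplan–Meier transform appears in the fiducial inference of [8] and is close to the Bayesian bootstrap of [17]. Let $Q_c$ be the law of $(\tilde U,\delta)$.

A *withdrawal rule* censors a column of values in $(0,1)$ as follows. It draws a set $B_1$ of subjects, and the member $i_1$ with the smallest value fails. It then draws $B_2\subset B_1\setminus\{i_1\}$, and so on, until it draws the empty set. The law of each set depends only on the earlier sets and labels. A dropped subject is censored at the last failure value, or at $0$ if there is none. This is a form of adaptive progressive type II censoring; compare [7].

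For column $j$ we use the rule given by the conditional law of the next risk set in the original experiment, given $C$ and the earlier part of list $j$. This rule does not depend on $c$. Let $P_c$ be the law of the data obtained by drawing $C$, drawing independently an i.i.d. sample from $c$, and running these $d$ rules on its columns.

Under $P_c$ the margins are known to be uniform. Up to a factor free of $c$, the likelihood is the usual one,
$$\mathcal L_n(c)=\prod_{i=1}^n L_c(\tilde U_i,\delta_i).$$
Here $L_c(u,\delta)$ is the mean of $c$ when the coordinates with $\delta_j=0$ are drawn independently and uniformly from $(u_j,1)$, and the others are kept at $u_j$.

### 2.3 Smoothness conditions

Let $s_j=\log\{u_j/(1-u_j)\}$. We call a positive copula density *tempered* if $\log c$ is twice continuously differentiable in $s$, with first and second derivatives bounded by a polynomial in $|s|$.

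Now let $\{c_\theta:\theta\in\Theta\}$ be a family of positive copula densities, with $\Theta\subset\mathbb R^p$ open and true value $\theta_0$. Let the rows of $C$ be i.i.d. Denote by $\dot\ell$ the score for $\theta$ of one censored observation when the margins are known.

The nuisance scores arise from multiplying the marginal hazards by $1+\eta a_j$, with $a_j$ bounded. The *efficient score* $\tilde\ell$ is the residual of $\dot\ell$ after projection on their closed span, and $\tilde I=\mathbb E\tilde\ell\tilde\ell^{\mathsf T}$. We use three assumptions.

**(A1)** $\log c_\theta$ is three times continuously differentiable in $(\theta,s)$. Its derivatives up to that order are bounded by a polynomial in $|s|$, locally uniformly in $\theta$.

**(A2)** For each $j$, $\mathbb E[\{\partial_{s_j}\log c_{\theta_0}(U_1)\}^4\mid U_{1j}]$ is bounded.

**(A3)** $\mathbb E\dot\ell\dot\ell^{\mathsf T}$ is nonsingular. Also, with the margins and censoring law fixed, if the law of $(F_j(Y_{1j}))_{j\le d}$ under $\theta_k$ converges weakly to its law under $\theta_0$, then $\theta_k\to\theta_0$.

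The first two do not involve the censoring. The third concerns only the model with known margins.

## 3 Main results

The first theorem allows any law of $C$, including fixed censoring times and dependence between subjects.

**Theorem 1** *Define $\kappa_n$ in either of the following cases.*

(a) *If $\log c$ is twice continuously differentiable on $(0,1)^d$ with bounded Hessian, let $\kappa_n=\frac d6\sup_u\|\nabla^2\log c(u)\|_{\rm op}$.*

(b) *If $c$ is tempered, let $\kappa_n=K(\log n)^K$, for a suitable $K$ depending only on $d$ and the polynomial bound.*

*Then, for all continuous margins and every array $C$ independent of the lifetimes,*
$$\mathrm{KL}(Q_c\|P_c)\le\kappa_n,\qquad \mathrm{KL}(P_c\|Q_c)\le\kappa_n .$$
*Moreover, let $q_c(\mathcal R)$ be the true probability of the observed censored ranks, and $q_1(\mathcal R)$ their probability under the independence copula. Then*
$$\mathbb E\,\big|\log q_c(\mathcal R)-\log M_n(c)-\log q_1(\mathcal R)\big|\le\kappa_n+1. \tag{1}$$

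In case (a) the sequences $Q_c$ and $P_c$ are mutually contiguous. Hence every rate of convergence in probability attained under $P_c$, by any procedure, is also attained on the pseudo-observations. Inequality (1) says that the rank log-likelihood equals the true log-likelihood of the ranks, apart from a term free of $c$ and an error of mean size at most $\kappa_n+1$.

We next estimate the density by minimum complexity [2]. Let $\mathcal D$ be a finite set of positive probability densities on $(0,1)^d$, with penalties satisfying $\sum_{g\in\mathcal D}e^{-\operatorname{pen}(g)}\le1$. Let $\hat c$ maximize $\log\mathcal L_n(g)-4\operatorname{pen}(g)$ over $\mathcal D$. For $\eta>0$ put
$$\omega_\eta(u)=\Pr\{F_j(C_{1j})\ge\min(u_j+\eta,1)\text{ for all }j\}.$$
Up to the shift $\eta$, this is the probability that a subject at $u$ is completely observed.

**Theorem 2** *Let $c$ and $\kappa_n$ be as in Theorem 1, and let the rows of $C$ be i.i.d. For every $\eta>0$,*
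$$\mathbb E\int\omega_\eta\,\frac{c}{c+\hat c}\,(\sqrt{\hat c}-\sqrt c)^2\le\min_{g\in\mathcal D}\Big\{\log\int\frac{c^2}g+\frac{4\operatorname{pen}(g)}n\Big\}+\frac{5\kappa_n+d\eta^{-2}}n .$$

The last term does not depend on the size or smoothness of the dictionary. We now state the main theorem.

**Theorem 3** *Assume* (A1) *and* (A2). *Let the rows of $C$ be i.i.d., with any fixed law under which each lifetime is uncensored with positive probability. Write $M_n(\theta)=M_n(c_\theta)$ and $S_n=n^{-1/2}\sum_i\tilde\ell(Y_i,\delta_i)$. Then for some $\gamma>0$,*
$$\sup_{|h|\le n^\gamma}\Big|\log\frac{M_n(\theta_0+h/\sqrt n)}{M_n(\theta_0)}-h^{\mathsf T}S_n+\frac12h^{\mathsf T}\tilde Ih\Big|=O_P(n^{-\gamma}). \tag{2}$$
*If* (A3) *also holds, then $\tilde I$ is nonsingular and the following are true.*

(i) *Any maximizer $\hat\theta$ of $M_n$ over a fixed compact neighborhood of $\theta_0$ in $\Theta$ satisfies $\sqrt n(\hat\theta-\theta_0)=\tilde I^{-1}S_n+o_P(1)$. It is therefore semiparametrically efficient.*

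(ii) *Take a prior probability density on $\Theta$ that is continuous and positive at $\theta_0$. The total variation distance between the posterior law of $\sqrt n(\theta-\theta_0)$ based on $M_n$ and $N(\tilde I^{-1}S_n,\tilde I^{-1})$ tends to zero in probability.*

**Remark 1** Without censoring, $P_c$ is the law of an i.i.d. sample from $c$. The array $\tilde U$ then consists of fresh uniform order statistics arranged by the ranks, as in the empirical beta copula [22], and $M_n$ is the rank likelihood of [13, 14]. With censoring, Theorem 3 allows follow-up to end before the lifetimes do, and it allows the probability of a complete observation to vanish at any speed.

## 4 Examples

### 4.1 Parametric families

Put $v_j=-\log u_j$. Both $v_j$ and $\log v_j$ have bounded $s_j$-derivatives of every positive order.

For the bivariate *Clayton* family with $\theta>0$,
$$\log c_\theta=\log(1+\theta)+(1+\theta)(v_1+v_2)-(2+1/\theta)\log(e^{\theta v_1}+e^{\theta v_2}-1).$$
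For the bivariate *Gumbel* family with $\theta>1$ and $G=(v_1^\theta+v_2^\theta)^{1/\theta}$,
$$\log c_\theta=v_1+v_2-G+(\theta-1)\log(v_1v_2)+(1-2\theta)\log G+\log(G+\theta-1).$$
The quantities $e^{\theta v_j}/(e^{\theta v_1}+e^{\theta v_2}-1)$, $\partial\log G/\partial\log v_j$ and $\partial G/\partial v_j$ lie in $[0,1]$. Differentiation therefore gives (A1). It also shows that the first $s$-derivatives are bounded, which gives (A2).

For the $d$-variate *Gaussian* family, parametrized by its positive definite correlation matrix, $\log c_\theta$ is quadratic in $z_j=\Phi^{-1}(u_j)$. We have $z_j'\le K/(1+|z_j|)$ and $z_j''=(1-2u_j)z_j'+z_jz_j'^2$, where primes denote $s_j$-derivatives. Together with $\mathbb E[|z|^4\mid z_j]\le K(1+|z_j|)^4$, this gives (A1) and (A2).

In all three families each bivariate distribution function has a positive derivative in its own parameter on $(0,1)^2$. Suppose that each pair of lifetimes is jointly uncensored with positive probability. Then $\mathbb E_\theta[F_j(Y_{1j})F_k(Y_{1k})]$ also has a positive derivative in that parameter, so (A3) holds.

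### 4.2 Besov classes

Consider the copula densities in a ball of $B^\beta_{\infty,\infty}([0,1]^d)$, $\beta>2$, that are bounded below by a fixed positive constant. Let $\mathcal D$ be a minimal $L_2$-net of this class with radius $n^{-\beta/(2\beta+d)}$, so that $\log|\mathcal D|\le Kn^{d/(2\beta+d)}$. Theorem 2 with $\operatorname{pen}=\log|\mathcal D|$ and $\eta=n^{-1/(2\beta+d)}$ gives
$$\mathbb E\int\omega_\eta(\hat c-c)^2\le Kn^{-2\beta/(2\beta+d)}$$
for every censoring law. In the setting of [10] the weight is bounded below, and this is the rate stated there.

## 5 Conclusions

For smooth positive copula densities, censored ranks can be turned into data that are within a bounded or polylogarithmic divergence of an experiment with known margins. In the parametric families above, the rank likelihood is efficient without tuning parameters or an estimate of the censoring law.

The comparison experiment in Theorem 1 is progressively censored, and we do not claim the same bound for the original random censoring. The exponent of $\log n$ has not been optimized. Censoring that depends on the lifetimes is not covered.

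## Appendix: Proofs

### A.1 A coupling

We work on the exponential scale:
$$X_{ij}=-\log(1-U_{ij}),\quad D_{ij}=-\log\{1-F_j(C_{ij})\},\quad Z_{ij}=X_{ij}\wedge D_{ij},\quad\varepsilon_{ij}=X_{ij}-Z_{ij}.$$
Almost surely this leaves $\delta$ and $\mathcal R$ unchanged. Let $R_j(t)=\#\{i:Z_{ij}\ge t\}$, and define
$$\Lambda_j^*(t)=\sum_{i:\,Z_{ij}\le t}\frac{\delta_{ij}W_{ij}}{R_j(Z_{ij})},\qquad X^*_{ij}=\Lambda_j^*(Z_{ij})+\varepsilon_{ij},\qquad U^*_{ij}=1-e^{-X^*_{ij}}.$$
Thus $\tilde U$ is a censored version of $U^*$. Put
$$V_{j,f}(t)=\int_0^tf(x)\big[d\Lambda^*_j(x)-1\{R_j(x)>0\}\,dx\big],\qquad V_j=V_{j,1},$$
so that $X^*_{ij}-X_{ij}=V_j(Z_{ij})$. Let $s_{ij}$ and $s^*_{ij}$ be the logits of $U_{ij}$ and $U^*_{ij}$, and let $w(x)=ds/dx=1/(1-e^{-x})$.

Let $\mathbb P_0$ be the law of $(D,X,W)$ under the independence copula. Let $\mathcal G_j$ be generated by $D$ and the $j$th columns of $X$ and $W$. A *column variable* is one that is measurable for some $\mathcal G_j$. We write $\xi\prec1$ if $\|\xi\|_{L^q(\mathbb P_0)}\le K(q\log n)^K$ for all $q\ge1$, with $K$ independent of $n$, $q$ and the law of $D$.

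**Lemma 1** *Under $\mathbb P_0$ and given $D$, the columns are independent. In each column, with $j$ omitted, the following hold.*

(i) *$(U^*,\mathcal R)$ has the law of an i.i.d. uniform sample together with the list that the withdrawal rule produces from it.*

(ii) *$\mathbb E\sum_i(U_i^*-U_i)^2\le1/3$.*

(iii) *For deterministic $|f|\le1$, each of the following is $\prec1$:*
$$\Gamma_f=\sup_{t:R(t)>0}\frac{|V_f(t)|}{\sqrt{(t\wedge1)/R(t)}+1/R(t)},\qquad\sum_i\Big(1\wedge\frac{w(X_i)}{R(Z_i)}\Big),\qquad\sum_i(s_i^*-s_i)^2 .$$

*Proof* Independence of the columns is clear.

(i) Every subject at risk has hazard one, so the failing subject is uniform on its risk set. The probability of a list is therefore $\pi(\mathcal R)\prod_k|B_k|^{-1}$, where $\pi(\mathcal R)$ is the product of the probabilities with which the rule draws the successive sets.

Given the list, the censored $\varepsilon_i$ are independent exponentials. By lack of memory, $U^*$ is then uniform on the compatible set, whose volume is $\prod_k|B_k|^{-1}$. So $(U^*,\mathcal R)$ has density $\pi(\mathcal R)1\{u\text{ is compatible with }\mathcal R\}$, as claimed.

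(ii) Let $a(t)=e^{-\Lambda^*(t)}$, $b(t)=e^{-t}$ and
$$\Psi(t)=\sum_{i:Z_i\le t}\frac{1+2\delta_i}3(a-b)^2(Z_i)+\frac{R(t+)}3(a-b)^2(t).$$
We have $U_i-U_i^*=e^{-\varepsilon_i}(a-b)(Z_i)$, and $\mathbb Ee^{-2\varepsilon_i}=1/3$ for a censored subject. The required expectation is thus $\mathbb E\Psi(\infty)$.

Censoring does not change $\Psi$. Failures occur at rate $R$, and each multiplies $a$ by a variable with first two moments $R/(R+1)$ and $R/(R+2)$. The drift of $\Psi$ is therefore
$$\frac R3\Big\{2(a-b)b+2b^2-\frac{2abR}{R+1}\Big\}=\frac23\,\frac{R}{R+1}\,ab .$$
The drift of $ab$ is $-ab\{1+R/(R+1)\}$. Hence $\Psi+ab/3$ is a nonnegative supermartingale starting at $1/3$.

(iii) Fix $r\ge1$ and $x>0$, and let $|z|=\min(r/2,\sqrt{r/x})$. As long as $R(t)\ge r$ and $t\le x$, the exponential compensator of $zV_f$ is
$$\int_0^t R\{(1-zf/R)^{-1}-1-zf/R\}\le2z^2x/r\le2 .$$
On that range $|V_f|$ therefore exceeds $(y+2)(2/r+\sqrt{x/r})$ with probability at most $2e^{-y}$. Also $\max_iX_i>y+\log n$ with probability at most $e^{-y}$. A union bound over dyadic $r\le n$ and dyadic multiples $x$ of $1/n$ gives $\Gamma_f\prec1$.

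The subjects with $r/2<R(Z_i)\le r$ are among the at most $r$ who remain at the stopping time when the risk set first has size at most $r$. Their residual lifetimes at that time are independent exponentials, and $w$ decreases. Their contribution to the second quantity is thus dominated by a sum of independent variables in $[0,1]$ with total mean at most $K\log n$. Summing over dyadic $r$ proves the second claim.

Let $\sigma_i^2$ be the $i$th term of that quantity. Since $w(X_i)(Z_i\wedge1)\le2$,
$$w(X_i)|V_f(Z_i)|\le\Gamma_f\Big\{\sqrt{2w(X_i)/R(Z_i)}+w(X_i)/R(Z_i)\Big\}. \tag{3}$$
If $6(1+\Gamma_1)\sigma_i\le1$, this is at most $3\Gamma_1\sigma_i\le1/2$ for $f=1$. As $1/w$ is 1-Lipschitz, $w\le2w(X_i)$ between $X_i$ and $X_i^*$, so $|s_i^*-s_i|\le6\Gamma_1\sigma_i$. Otherwise $|s_i^*-s_i|\le6(1+\Gamma_1)\sigma_i(|s_i|+|s_i^*|)$. The $s_i$ and $s_i^*$ are logistic, so their maximal absolute values are $\prec1$. The third claim follows. □

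Define two laws on the same space by
$$d\mathbb Q_c=\prod_ic(U_i)\,d\mathbb P_0,\qquad d\mathbb P_c=\prod_ic(U_i^*)\,d\mathbb P_0 .$$
The first is the true law. By Lemma 1(i), the second is a probability under which the $U_i^*$ are i.i.d. from $c$ and independent of $D$, and $(\tilde U,\delta)$ has law $P_c$. With $\mathcal O=\sigma(D,Z,\delta)$,
$$M_n(c)=\mathbb E_0\Big[\prod_ic(U_i^*)\Bigm|\mathcal O\Big],\qquad\mathcal L_n(c)=\mathbb E_0\Big[\prod_ic(U_i^*)\Bigm|\tilde U,\delta\Big]. \tag{4}$$

Because $c$ has uniform margins, both densities have $\mathbb P_0$-conditional mean one given $\mathcal G_j$. This gives the fact on which all the proofs rest:

**(F)** *A column variable has the same law under $\mathbb P_0$, $\mathbb Q_c$ and $\mathbb P_c$, for every copula density $c$.*

### A.2 Proof of Theorem 1

We bound the divergences between $\mathbb Q_c$ and $\mathbb P_c$, which dominate those between $Q_c$ and $P_c$. We have
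$$\mathrm{KL}(\mathbb Q_c\|\mathbb P_c)=\mathbb E_{\mathbb Q_c}\sum_i\{\log c(U_i)-\log c(U^*_i)\}.$$
Expand about $U_i$, on the uniform scale in case (a) and on the logit scale in case (b).

Since $\int c\,du_{-j}=1$, Fubini's theorem gives $\int\partial_jc\,du_{-j}=0$ for almost every $u_j$. Given $\mathcal G_j$, the variables $\partial_j\log c(U_i)$ are therefore independent and centered under $\mathbb Q_c$. The displacements in coordinate $j$ are $\mathcal G_j$-measurable. So the linear terms have mean zero.

By (F) and Lemma 1(ii), the remainder in case (a) has mean at most $\frac12\sup\|\nabla^2\log c\|_{\rm op}\cdot d/3$. In case (b) the remainder is at most
$$K\max_i(1+|s_i|+|s_i^*|)^K\sum_i|s_i^*-s_i|^2 ,$$
whose mean is at most $K(\log n)^K$ by (F) and Lemma 1(iii). For the reverse divergence, expand about $U_i^*$ under $\mathbb P_c$ in the same way.

By (4), the ranks have probability $M_n(c)q_1(\mathcal R)$ under $\mathbb P_c$. Inequality (1) now follows from the general bound $\mathbb E_Q|\log(dQ/dP)|\le\mathrm{KL}(Q\|P)+2/e$. □

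In case (b), conditional independence also bounds the variance of the linear terms by $K(\log n)^K$. Hence
$$\mathbb E_{\mathbb Q_c}\Big|\sum_i\{\log c(U_i^*)-\log c(U_i)\}\Big|\le K(\log n)^K. \tag{5}$$

### A.3 Proof of Theorem 2

By Sect. A.2 and the variational formula for relative entropy,
$$\mathbb E_{\mathbb Q_c}\xi\le\kappa_n+\log\mathbb E_{\mathbb P_c}e^\xi . \tag{6}$$
Let $\varphi(r)=(1-\sqrt r)^2/(1+r)\in[0,1]$, so that $(1+r)/2\ge\sqrt r\,e^{\varphi(r)}$. Put $\varphi_g=\varphi(g/c)$. The loss in the theorem is $\mathrm{loss}(g)=\int\omega_\eta\varphi_gc$.

Let $\Delta_i=\prod_j\delta_{ij}$, and let $\Delta_i^*$ indicate that $F_j(C_{ij})\ge\min(U^*_{ij}+\eta,1)$ for all $j$. Define
$$\xi_1(g)=\frac12\log\frac{\mathcal L_n(g)}{\mathcal L_n(c)}+\sum_i\Delta_i\varphi_g(U_i^*),\qquad\xi_2(g)=\frac n2\,\mathrm{loss}(g)-\sum_i\Delta_i^*\varphi_g(U_i^*).$$
Both $e^{\xi_1(g)}$ and $e^{\xi_2(g)}$ have $\mathbb P_c$-mean at most one. The first is at most $\mathcal L_n(\frac{g+c}2)/\mathcal L_n(c)$. For the second, the pairs $(U_i^*,C_i)$ are i.i.d. and $e^{-x}\le1-x/2$ on $[0,1]$.

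By (6) and the condition on the penalties, $\xi_1(\hat c)-\operatorname{pen}(\hat c)$ and $\xi_2(\hat c)-\operatorname{pen}(\hat c)$ each have true mean at most $\kappa_n$. Lemma 1(ii) and Markov's inequality give $\mathbb E\sum_i(\Delta_i^*-\Delta_i)_+\le d/(3\eta^2)$. Adding these bounds and using the definition of $\hat c$, we obtain for every $g\in\mathcal D$
$$\frac n2\,\mathbb E\,\mathrm{loss}(\hat c)\le2\kappa_n+\frac d{3\eta^2}+2\operatorname{pen}(g)+\frac12\mathbb E\log\frac{\mathcal L_n(c)}{\mathcal L_n(g)} .$$
By (4) and the Cauchy–Schwarz inequality, $\mathbb E_{\mathbb P_c}[\mathcal L_n(c)/\mathcal L_n(g)]\le(\int c^2/g)^n$. One more use of (6) completes the proof. □

### A.4 Proof of Theorem 3

The derivative of $\log M_n$ is a conditional mean over $(W,\varepsilon)$. We remove its first-order dependence on $W$ by moving the margins in the least favorable direction, an idea used for profile likelihoods in [21] and for posteriors in [4]. Fact (F) controls what remains.

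Write $\mathbb Q=\mathbb Q_{c_{\theta_0}}$ and $\mathbb P_\theta=\mathbb P_{c_\theta}$. Unmarked expectations and $O_P$ refer to $\mathbb Q$. Let $\lambda(\theta,x)$ be $\log c_\theta$ on the exponential scale. A dot denotes the $\theta$-gradient and $\nabla_j=\partial/\partial x_j$; omitted arguments are $(\theta_0,X)$. By (A1), each application of $\nabla_j$ costs a factor $w(x_j)$, apart from a polynomial in $|s|$.

Let $H=n^\gamma$. **Exponents $K$ do not depend on $\gamma$**, which is chosen at the end of Step 6. In Steps 1–6 we take $|\theta-\theta_0|\le H/\sqrt n$ and study the first partial derivative of $\log M_n$. The other partial derivatives are treated identically.

**Step 1: The least favorable direction.** Consider one subject, with observation $O=(Z,\delta)$. Let $y_j(t)=\Pr(Z_j\ge t)$, and let $\|a\|_q$ be the norm of $a=(a_1,\dots,a_d)$ in $\bigoplus_jL^q(y_j\,dt)$. Put
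$$\alpha_j=\int_0^{Z_j}a_j,\qquad m_ja=\delta_ja_j(Z_j)-\alpha_j .$$
Then $\mathbb E(m_ja)^2=\int a_j^2y_j$.

For $1<q<\infty$, Hardy's inequality on $(0,1)$ and Young's convolution inequality on $(1,\infty)$ give $\int|w(x)\int_0^xf|^qe^{-x}dx\le K\int|f|^qe^{-x}dx$. Taking $f=a_j1_{[0,D_j]}$ and averaging over $D$, we get
$$\|w(X_j)\alpha_j\|_{L^q}\le K\|a\|_q. \tag{7}$$

If the marginal cumulative hazards are $\Lambda_j$, then $(D,O)$ and the residuals on the new hazard scale have log-density
$$l=\lambda\big(\theta,(\Lambda_j(Z_j)+\varepsilon_j)_j\big)+\sum_j\{\delta_j\log\Lambda_j'(Z_j)-\Lambda_j(Z_j)+Z_j\}$$
with respect to their law under $\mathbb P_0$. Take $\Lambda_j'=1+\eta a_j+\eta'f_j$ with $a,f$ bounded. The first two derivatives of $l$ in $(\theta,\eta,\eta')$ are locally bounded by polynomials in logits that are logistic under every parameter value. By uniform integrability, $\int e^l=1$ may be differentiated twice under the integral. The observed scores are
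$$\dot\ell=\mathbb E[\dot\lambda\mid O],\qquad Aa=\sum_j\{m_ja+\alpha_j\mathbb E[\nabla_j\lambda\mid O]\}.$$

By (7) and (A2), the operator $A$ is bounded on $L^q$ for $4/3\le q\le4$. The law of $(Z_j,\delta_j)$ depends only on the $j$th margin. Hence $\mathbb E[Aa\sum_jm_ja]=\|a\|_2^2$ and $\mathbb E[\dot\ell\,m_ja]=0$.

The first identity gives $\|Aa\|_{L^2}\ge\|a\|_2/\sqrt d$, so $A$ has closed range. Together they show that $v^{\mathsf T}\dot\ell=Aa$ forces $a=0$. Thus (A3) makes $\tilde I$ nonsingular.

We have $\tilde\ell_1=\dot\ell_1-Aa^\circ$, where $a^\circ=(A^{\mathsf T}A)^{-1}A^{\mathsf T}\dot\ell_1$. To improve its integrability we use the interpolation argument of Meyers [19]. For large $K$, the operator $\mathrm{Id}-A^{\mathsf T}A/K$ has norm below one on $L^2$ and is bounded on $L^4$. By the Riesz–Thorin theorem it has norm below one on $L^q$ for some $q\in(2,4)$. The Neumann series then gives $\|a^\circ\|_q<\infty$.

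From now on let $a_j=a_j^\circ1\{|a_j^\circ|\le n^{1/4}\}$. Then $\|a-a^\circ\|_2\le Kn^{-\tau}$ for some $\tau\in(0,1/4)$. Define
$$g(\theta,x,\alpha)=\dot\lambda_1(\theta,x)-\sum_j\alpha_j\nabla_j\lambda(\theta,x),\qquad\bar g=g-\mathbb E[g\mid O],$$
$$\psi=\mathbb E[g\mid O]-\sum_jm_ja=\tilde\ell_1+A(a^\circ-a),\qquad b_j(t)=\mathbb E[\nabla_jg+\bar g\,\nabla_j\lambda\mid Z_j\ge t].$$
The score $(\partial_{\theta_1}-\partial_\eta)l$ has mean zero at every parameter value. Differentiating this identity in $\eta'$ and in $\theta$, and conditioning on $O$ as in Louis's formula [18], gives
$$\langle a+b,f\rangle=-\mathbb E[\psi\,Af],\qquad\mathbb E[\dot g+\bar g\dot\lambda]=-\mathbb E[\psi\dot\ell].$$
Since $\tilde\ell_1$ is orthogonal to the range of $A$, we conclude that
$$\|a+b\|_2+\|\psi-\tilde\ell_1\|_{L^2}+\big|\mathbb E[\dot g+\bar g\dot\lambda]+\tilde I_{\cdot1}\big|\le Kn^{-\tau}. \tag{8}$$

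**Step 2: Linear statistics.** Choose $t_0>0$ with all $y_j(t_0)>0$. With probability tending to one,
$$R_j(t_0)\ge n/K,\qquad R_j(t)\ge ny_j(t)/H\quad\text{whenever }R_j(t)>0. \tag{9}$$
The second statement follows from the standard bound $\sup_{R_j(t)>0}ny_j(t)/R_j(t)=O_P(1)$; see [24, Chap. 10]. With $w_n=w\wedge(n+1)$, the first gives $w_n(t)\le KR_j(t)$ whenever $R_j(t)>0$.

Let $\chi_i=1\{\max_j|s_{ij}|\le\log n\}$. Let $J_j(f)=\int fR_j\,dV_j$, a martingale integral with variance $2n\int f^2y_j$.

**Lemma 2** *Let $\zeta=\zeta_n(X,O)$ have moments of every order, bounded uniformly in $n$. Put $b^\zeta(t)=\mathbb E[w(X_j)\zeta\mid Z_j\ge t]$. For deterministic $|f|\le1$,*
$$\sum_i\mathbb E[\chi_iw(X_{ij})\zeta_i\mid O_i]\,V_{j,f}(Z_{ij})=J_j(b^\zeta f)+O_P(H^K).$$

*Proof* Replace $\zeta$ by $\chi\zeta1\{|\zeta|\le H\}$. This changes the left side by $o_P(1)$, and it changes $\zeta$ by $O(H/\sqrt n)$ in $L^2$. The map $\zeta\mapsto b^\zeta$ is the adjoint of the map in (7), so the right side changes by $O_P(H)$. After division by $H$, we may assume $|\zeta|\le\chi$.

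Omit $j$ and put $\xi_i=\mathbb E[w(X_i)\zeta_i\mid O_i]$. Then
$$|\xi_i|\le w_n(Z_i),\qquad|b^\zeta|\le w_n,\qquad\mathbb E[\xi_i^2\mid Z_i\ge t]\le Kw_n(t).$$
Use the filtration that reveals $W_i$ and the whole observation $O_i$ at time $Z_i$. Let $N_i(t)$ be the conditional mean of $\xi_i$. These martingales are orthogonal, and $N_i(t-)=b^\zeta(t)$ for $0<t\le Z_i$. Almost surely $N_i$ does not jump when another subject fails. Integration by parts gives
$$\sum_i\xi_iV_f(Z_i)=J(b^\zeta f)+\sum_i\int V_f(t-)\,dN_i(t)+\sum_i\frac{\delta_iW_if(Z_i)\{\xi_i-b^\zeta(Z_i)\}}{R(Z_i)} .$$
The last sum is $O_P(H)$ by (9) and Lemma 1(iii).

For the middle sum, let $\phi(t)=w_n(t)\max\{ny(t),1\}$. This function is nonincreasing, with values in $[1,2n^2]$. By (9) and Lemma 1(iii), with probability tending to one, $V_f(t-)^2\le H^2/\phi(t)$ whenever $R(t)>0$. Truncate the predictable integrand at this level.

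The quadratic variation satisfies $n\,\mathbb E\int_{[t,\infty)}d[N_1]\le n\,\mathbb E[\xi_1^2;Z_1\ge t]\le K\phi(t)$. So each dyadic range of values of $\phi$ contributes at most $KH^2$ to the variance, and there are $O(\log n)$ such ranges. □

**Step 3: Conditional laws.** Given $\mathcal O$, the relevant random variables are the uncensored entries of $W$ and the censored entries of $\varepsilon$. Under $\mathbb Q$ they are independent, with laws that we call $\mu$ and $\Pi$. Under $\mathbb P_\theta$, let $\nu$ be the law of $W$ and $\Pi^*$ the law of $\varepsilon$ given $W$. These symbols also denote the corresponding integrals, and $\bar\Pi=\Pi+\Pi^*$. Put
$$\rho_i=\lambda(\theta,X_i^*)-\lambda(\theta_0,X_i),\qquad k_i=\log\Pi e^{\rho_i},\qquad L_n=\mathbb E_0\Big[\prod_ic_{\theta_0}(U_i)\Bigm|\mathcal O\Big].$$
Both $\Pi$ and $\Pi^*$ are products over subjects, and their $i$th factors have density ratio $e^{\rho_i-k_i}$. Also $d\nu/d\mu=e^{\sum_ik_i}L_n/M_n(\theta)$.

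Jensen's inequality gives $\log\{M_n(\theta)/L_n\}\ge\mathbb E[\sum_i\rho_i\mid\mathcal O]$. By Lemma 1(iii) and the Cauchy–Schwarz inequality, $\mathbb E|\sum_i\dot\lambda(\theta_0,X_i^*)|\le K\sqrt n(\log n)^K$. With (5) and a Taylor expansion in $\theta$, this yields $\mathbb E\sup_\theta|\sum_i\rho_i|\le KH^2(\log n)^K$. So, with probability tending to one,
$$M_n(\theta_0)\ge e^{-(\log n)^K}L_n,\qquad\inf_{|\theta-\theta_0|\le H/\sqrt n}M_n(\theta)\ge e^{-H^3}L_n. \tag{10}$$
Let $\mathcal E\in\mathcal O$ be the event on which (9) and (10) hold.

Define
$$\sigma_i^2=\frac1n+(1-\chi_i)+\sum_j\Big(1\wedge\frac{w(X_{ij})}{R_j(Z_{ij})}\Big),\qquad\Omega=H+\Omega'+\Omega'',$$
$$\Omega'=\sum_j(\Gamma_{j,1}+\Gamma_{j,a_j/n^{1/4}})+(\log n)\max_{\delta_{ij}=1}(W_{ij}+|\log W_{ij}|),$$
$$\Omega''=\sum_i\sigma_i^2+\max_{i,j}|s_{ij}|+\max_{\delta_{ij}=0}|\log\varepsilon_{ij}| .$$
Then $|s^*_{ij}|\le K\Omega$. Given $\mathcal O$, the variable $\Omega'$ depends only on $W$, and $\Omega''$ only on $\varepsilon$. Each is bounded by a fixed number of column variables that are $\prec1$.

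Draw the data from $\mathbb Q$, and then draw $(W,\varepsilon)$ from $\nu\Pi^*$. On $\mathcal E$, the resulting law has density $L_n/M_n(\theta)\le e^{H^3}$ with respect to $\mathbb P_\theta$. For a column variable $\xi\prec1$ and fixed $q$, Hölder's inequality with exponent $H^3$ and (F) give
$$\mathbb E[1_{\mathcal E}\,\nu\Pi^*|\xi|^q]\le e\,\|\xi\|^q_{L^{qH^3}(\mathbb P_0)}=O(H^K).$$
Under $\nu\Pi$, the variable $\Omega'$ has the same law as under $\nu\Pi^*$, and $\Omega''$ has the same law as under $\mathbb Q$. Therefore, for fixed $K_0$ and $q$, and uniformly in $\theta$,
$$\Xi(\theta):=\nu\bar\Pi\,\Omega^{K_0}+\mu\Pi\,\Omega^{K_0}\quad\text{satisfies}\quad\mathbb E[1_{\mathcal E}\,\Xi(\theta)^q]=O(H^K). \tag{11}$$
We take $K_0$ larger than the exponents in the next step.

**Step 4: Linearization.** Let $g_i=g(\theta_0,X_i,\alpha_i)$ and $g_i^*=g(\theta,X_i^*,\alpha_i^*)$, where
$$\alpha^*_{ij}=\int_0^{Z_{ij}}a_j\,d\Lambda_j^*=\alpha_{ij}+V_{j,a_j}(Z_{ij}).$$
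Let $\rho_i'$ and $g_i'$ be the linear terms of the Taylor expansions of $\rho_i$ and $g_i^*-g_i$ about $(\theta_0,X_i,\alpha_i)$, multiplied by $\chi_i$. On $\mathcal E$, for all $(W,\varepsilon)$ and large $n$,
$$|\rho_i|+\frac{|g_i^*-g_i|}{n^{1/4}}\le\Omega^K\sigma_i,\qquad|\rho_i-\rho_i'|+\frac{|g_i^*-g_i-g_i'|}{n^{1/4}}\le\Omega^K\sigma_i^2,\qquad\frac{|g_i|}{n^{1/4}}\le\Omega^K. \tag{12}$$

To see this, note that $|\alpha_j|w(x_j)\le n^{1/4}(1+x_j)$ along the segment of expansion. If $\sigma_i\le1/(K\Omega)$, then $\chi_i=1$, and by (3) $w$ changes by at most a factor two along the segment. Taylor's formula, (A1) and (3) then give (12). If $\sigma_i>1/(K\Omega)$, it suffices to bound each term separately by $\Omega^K$, or by $n^{1/4}\Omega^K$ for the terms involving $g$. For the linear terms this follows from (3) and $\chi_iw(X_{ij})\le KR_j(Z_{ij})$. For the others it follows from (A1).

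Next we integrate out $\varepsilon$. Jensen's inequality gives $\Pi\rho_i\le k_i\le\Pi^*\rho_i$, so $k_i^2\le\bar\Pi\rho_i^2$. With $x=\rho_i-k_i$,
$$\Pi^*\rho_i-\Pi\rho_i=\Pi[\rho_i(e^x-1)],\qquad\Pi^*g_i^*=\Pi g_i+\Pi[(g_i^*-g_i)e^x]+\Pi[\bar g_i(e^x-1)].$$
Use $|e^x-1|\le|x|(1+e^x)$, $|e^x-1-x|\le x^2(1+e^x)$ and $\Pi\bar g_i=0$. The factor $1+e^x$ turns $\Pi$ into $\bar\Pi$. By (12), each remainder is at most $K\bar\Pi(\Omega^K)\bar\Pi(\Omega^K\sigma_i^2)$, multiplied by $n^{1/4}$ if it involves $g$. Since $\sum_i\sigma_i^2\le\Omega$, we obtain
$$-\Pi\,\Omega^K\le\sum_i(k_i-\Pi\rho_i')\le\bar\Pi\,\Omega^K, \tag{13}$$
$$\sum_i\big|\Pi^*g_i^*-\Pi(g_i+g_i'+\bar g_i\rho_i')\big|\le n^{1/4}\,\bar\Pi\,\Omega^K. \tag{14}$$

**Step 5: Affine functions of $W$.** Let $\mathcal A$ be affine in $W$, with $\mathcal O$-measurable coefficients that do not depend on $\theta$. We claim that on $\mathcal E$,
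$$\mathcal A=O_P(v_n)\quad\text{implies}\quad|\nu\mathcal A|\le O_P(v_nH^K)\,\Xi(\theta), \tag{15}$$
where the $O_P$ term does not depend on $\theta$.

We have $\mu\mathcal A^4\le K(\mu\mathcal A^2)^2$, so the Paley–Zygmund inequality gives $(\mu\mathcal A^2)^{1/2}=O_P(v_n)$. Let $\bar W_{ij}=\nu W_{ij}$ and $\varrho^2=\sum(\bar W_{ij}-1)^2$, where sums run over the uncensored entries. By the Cauchy–Schwarz inequality, $|\nu\mathcal A-\mu\mathcal A|\le\varrho\,(\mu\mathcal A^2)^{1/2}$. It remains to bound $\varrho$.

The measure $\mu$ is a product, the exponential law maximizes entropy for a given mean, and $\bar W_{ij}\le\Xi$. Hence
$$\frac{\varrho^2}{2\Xi}\le\sum(\bar W_{ij}-1-\log\bar W_{ij})\le\mathrm{KL}(\nu\|\mu)\le(\nu-\mu)\sum_ik_i\le(\nu-\mu)\sum_i\Pi\rho_i'+\Xi .$$
The last two steps use Jensen's inequality and (13).

The part of $\sum_i\Pi\rho_i'$ that depends on $W$ is $\sum_{i,j}\mathbb E[\chi_i\nabla_j\lambda\mid O_i]\,V_j(Z_{ij})$. It is affine in $W$ and free of $\theta$. It is $O_P(H^K)$ by Lemma 2, because $\mathbb E[\nabla_j\lambda\mid Z_j\ge t]=0$. So $\varrho^2\le2\Xi\{O_P(H^K)\varrho+\Xi\}$. This gives $\varrho\le O_P(H^K)\,\Xi$ and proves (15).

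**Step 6: The score.** Under $\nu\Pi^*$, the array $U^*$ is an i.i.d. sample from $c_\theta$ conditioned on $\mathcal S$. Polynomials in $s^*$ are therefore integrable. The function $\log M_n$ is continuously differentiable, with gradient $\nu\Pi^*\sum_i\dot\lambda(\theta,X_i^*)$. Integration by parts in an uncensored entry $W_{lj}$ gives
$$\nu\Pi^*\Big[1-W_{lj}+W_{lj}\frac{\partial}{\partial W_{lj}}\sum_i\lambda(\theta,X_i^*)\Big]=0 .$$
There are no boundary terms, because the density and the displayed integrand are both integrable.

Multiply by $a_j(Z_{lj})$, sum over the uncensored entries and subtract from the score. Since $\sum_l\delta_{lj}a_j(Z_{lj})(W_{lj}-1)=J_j(a_j)-\sum_im_ja(O_i)$, we get the exact formula
$$\partial_{\theta_1}\log M_n(\theta)=\nu\Big[\sum_i\Pi^*g_i^*+\sum_jJ_j(a_j)\Big]-\sum_{i,j}m_ja(O_i).$$
By (14), up to an error of at most $n^{1/4}\Xi$, this equals
$$\sum_i\psi(O_i)+(\theta-\theta_0)^{\mathsf T}\sum_i\mathbb E[\chi_i(\dot g+\bar g\dot\lambda)\mid O_i]+\nu\mathcal A, \tag{16}$$
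where
$$\mathcal A=\sum_{i,j}\mathbb E[\chi_i(\nabla_jg+\bar g\nabla_j\lambda)\mid O_i]\,V_j(Z_{ij})-\sum_{i,j}\mathbb E[\chi_i\nabla_j\lambda\mid O_i]\,V_{j,a_j}(Z_{ij})+\sum_jJ_j(a_j).$$

Apply Lemma 2 to both double sums after dividing them by $n^{1/4}$. With (8), this gives
$$\mathcal A=\sum_jJ_j(a_j+b_j)+O_P(n^{1/4}H^K)=O_P(n^{1/2-\tau}H^K).$$
By (8) and Chebyshev's inequality, the first sum in (16) is $\sqrt nS_{n,1}+O_P(n^{1/2-\tau})$, and the second sum is $-n\tilde I_{\cdot1}+O_P(n^{1-\tau})$.

Let $\Upsilon(h)$ be the expression inside the absolute value in (2). Using (15) for each partial derivative, and adding the corresponding functions $\Xi$, we have on $\mathcal E$
$$|\nabla\Upsilon(h)|\le O_P(n^{-\tau}H^K)\,\Xi(\theta_0+h/\sqrt n),\qquad|h|\le H .$$
Since $\Upsilon(0)=0$, Morrey's inequality bounds $\sup|\Upsilon|$ by $KH$ times the $L^{p+1}$-mean of $|\nabla\Upsilon|$ over this ball. By (11) and Fubini's theorem, $\sup|\Upsilon|=O_P(n^{-\tau}H^K)$. Choosing $\gamma=\tau/(K+1)$ proves (2).

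**Step 7: Distant parameters.** Assume (A3), and let $\bar Y=(1-e^{-Z_j})_j$ for one subject. We first show that there are finitely many Lipschitz functions $\phi_l$ on $[0,1]^d$ with
$$\max_l|\mathbb E_\theta\phi_l(\bar Y)-\mathbb E_{\theta_0}\phi_l(\bar Y)|\ge(|\theta-\theta_0|\wedge1)/K_1,\qquad\theta\in\Theta. \tag{17}$$

Suppose that $\mathbb E[v^{\mathsf T}\dot\lambda\,\phi(\bar Y)]=0$ for all Lipschitz $\phi$. Then $\mathbb E[v^{\mathsf T}\dot\lambda;X\ge x]\Pr(D\ge x)=0$ for all $x\ge0$. For almost every value of $D$, the second factor is positive at every rational $x$ below that value. The corresponding events $\{X\ge x\}$ form a $\pi$-system that generates the observation. So $v^{\mathsf T}\dot\ell=0$, and $v=0$ by (A3).

Finitely many functions therefore give (17) near $\theta_0$. By (A3) and the Arzelà–Ascoli theorem, finitely many more give it elsewhere.

Let $\mathcal E'\in\mathcal O$ be the event that all sample means of $\phi_l(\bar Y_i)$ are within $H/(6K_1\sqrt n)$ of their true expectations. Then $\mathbb Q(\mathcal E')\to1$. Let $\Theta_n=\{\theta:|\theta-\theta_0|>H/(2\sqrt n)\}$.

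Under $\mathbb P_\theta$, replacing $U_i$ by $U_i^*$ in $\bar Y_i$ gives an i.i.d. sample from the law of $\bar Y$ under $\theta$. This changes the sample means by at most $K(n^{-1}\sum_i|s_i^*-s_i|^2)^{1/2}$. By (17), Hoeffding's inequality, (F) and Lemma 1(iii), there is $\gamma'>0$ such that, for large $n$ and all $\theta\in\Theta_n$,
$$\mathbb E[1_{\mathcal E'}M_n(\theta)/L_n]=\mathbb P_\theta(\mathcal E')\le\exp(-2n^{\gamma'}).$$
With (10), it follows that for every finite measure $\varpi$ on $\Theta$,
$$\int_{\Theta_n}\frac{M_n(\theta)}{M_n(\theta_0)}\,\varpi(d\theta)=O_P(e^{-n^{\gamma'}}). \tag{18}$$

Take $\varpi$ to be the prior. By (2), the integral over the complement of $\Theta_n$ has exact order $n^{-p/2}$ in probability, and the normalized integrand there is asymptotically the stated normal density. This proves (ii).

For (i), let $p_\theta=M_n(\theta)\operatorname{vol}\mathcal S$, the probability that an i.i.d. sample from $c_\theta$ lies in $\mathcal S$. We have $\operatorname{vol}\mathcal S\ge n^{-nd}$ and $\mathbb Q(L_n<1/n)\le1/n$. So (10) gives $p_{\theta_0}\ge e^{-n^2}$ with probability tending to one.

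On compact subsets of $\Theta$, Hölder's inequality with exponent $2n^2$ and (A1) give $|\nabla\log M_n(\theta)|\le n^K$ whenever $p_\theta\ge e^{-2n^2}$. Hence $M_n\ge M_n(\theta_0)/e$ on a ball of radius $n^{-K}$ about $\hat\theta$.

Apply (18) with $\varpi$ equal to Lebesgue measure on a bounded neighborhood of the compact set. It follows that $|\hat\theta-\theta_0|\le H/\sqrt n$ with probability tending to one. Statement (i) now follows from (2). □
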